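# A Short Proof That Private Evolution Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Evolution (PE) builds differentially private (DP) synthetic data by repeatedly perturbing a population of candidates and selecting among them with noisy votes. González, Fanti and Ramdas proved that, for $n$ points in a compact convex subset of $\mathbb R^d$ with $d\ge2$, its expected 1-Wasserstein error is $\tilde O(d(n\varepsilon)^{-1/d})$. Their proof relies on chaining, as does the later analysis of McMillan, Talwar and Zhou. We give a short elementary proof for the same algorithm and parameters. One lemma controls both the privacy noise and the resampling error. It is proved by induction on the number of atoms of a random signed measure: find two nearby atoms of small variance, and merge them.

## 1 Introduction

A synthetic dataset released under differential privacy [5] can be analyzed any number of times at no further privacy cost. Private Evolution, due to Lin *et al.* [11], constructs such a dataset without training a model. In every round it generates variations of its current points and lets each sensitive record vote for the nearest one. It then adds noise to the votes and draws the next dataset from the result.

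González, Fanti and Ramdas [6] gave the first convergence guarantee for PE that holds for arbitrary sensitive datasets. We state it informally here and formally in Theorem 2.

**Theorem 1 (Convergence of PE [6], informal).** *Let $\Omega\subset\mathbb R^d$ be closed and convex with diameter at most $D$, and let $\varepsilon,\delta\in(0,1)$. With Gaussian variations and suitable parameters, PE is $(\varepsilon,\delta)$-DP, and on every $S\in\Omega^n$ its output $S'$ satisfies*
$$\mathbb E[W_1(\mu_S,\mu_{S'})]\le\tilde O\Bigg(dD\bigg(\frac{\sqrt{\log(1.25/\delta)}}{n\varepsilon}\bigg)^{1/\max\{d,2\}}\Bigg).$$

Most of the work in the existing proofs [6, 12] goes into bounding two random errors, one from adding noise and one from resampling. Both errors are signed measures on a finite set, and in both the weights are nonpositively correlated. This property survives when two atoms are merged, so both errors can be bounded by induction.

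**Contributions.**

- We prove a merging lemma (Lemma 2) from Markov's inequality and one comparison of volumes. It replaces Dudley's entropy integral, the covering numbers of Lipschitz functions, and the theorem on Wasserstein convergence of empirical measures.
- We shorten the contraction argument of [6]. A symmetry replaces two maximal inequalities (Lemma 1), and the passage from points to datasets takes one line.
- We obtain the main theorem of [6] with explicit constants and the same linear factor $d$. The only results we import are Kantorovich duality and, for privacy, the composition of Gaussian mechanisms.

## 2 Preliminaries

**Definition 1 (Differential privacy [5]).** A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for every event $E$ whenever $S'$ is obtained from $S$ by replacing one record.

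We use the following result of Bun and Steinke [3].

**Fact 1 (Gaussian composition).** *Suppose an algorithm accesses its input only through $T$ adaptively chosen vector queries. Suppose each query has $\ell_2$ sensitivity at most $\Delta$ and is answered with fresh $\mathcal N(0,\sigma^2I)$ noise. Let $\rho=T\Delta^2/(2\sigma^2)$. Then the algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta)$-DP for all $\delta\in(0,1)$.*

**Definition 2 (Wasserstein distance and BL norm).** For probability measures $\mu,\nu$ on $\Omega$, $W_1(\mu,\nu)$ is the infimum of $\mathbb E\|X-Y\|_2$ over couplings of $X\sim\mu$ and $Y\sim\nu$. For a finite signed measure $\xi$ on $\Omega$,
$$\|\xi\|_{\rm BL}=\sup\Big\{\textstyle\int f\,d\xi\ :\ f\text{ is 1-Lipschitz},\ \|f\|_\infty\le\operatorname{diam}(\Omega)\Big\}.$$

Kantorovich duality [15] states that $W_1(\mu,\nu)=\|\mu-\nu\|_{\rm BL}$ for probability measures. Directly from the definition,
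$$\|\delta_x\|_{\rm BL}\le D,\qquad\|\delta_x-\delta_y\|_{\rm BL}\le\|x-y\|_2.\tag{1}$$

**Notation.** Throughout, $\Omega\subset\mathbb R^d$ is closed and convex with $\operatorname{diam}(\Omega)\le D$, and $\Pi$ is the Euclidean projection onto $\Omega$. Datasets are lists, so points may repeat. We write $\mu_S$ for the empirical measure of $S$, and $\operatorname{dist}(x,S)=\min_{z\in S}\|x-z\|_2$. A vector $w$ indexed by a list $V$ is identified with the signed measure $\sum_iw[i]\,\delta_{V[i]}$.

## 3 Background: Private Evolution and Prior Proofs

**The variation API.** Let $K=(\sqrt d+\log2)^2+\log2$, so that $d\le K\le4d$. Given a resolution $\alpha>0$, the list $\mathrm{Vars}(z)$ consists of $z$ and the points
$$\Pi(z+N^{k,l}),\qquad k\in\{1,2\},\quad1\le l\le\lceil\log_2(\operatorname{diam}(\Omega)/\alpha)\rceil.$$
Here the $N^{k,l}\sim\mathcal N(0,\sigma_l^2I_d)$ are independent, and $\sigma_l=\alpha2^{l-1}/(\sqrt\pi K)$.

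**Algorithm 1 (PE with BL projection [6]).** The inputs are $S\in\Omega^n$, $T$, $n_s$ and $\sigma$. Start from any $S_0\in\Omega^{n_s}$ generated independently of $S$. For $t=1,\dots,T$:

1. Let $V_t$ be the concatenation of the lists $\mathrm{Vars}(z)$ for $z\in S_{t-1}$.
2. Form $\hat\mu_t$ by letting each $x\in S$ put mass $1/n$ on its nearest point of $V_t$, with ties going to the smallest index.
3. Set $\tilde\mu_t=\hat\mu_t+\mathcal N(0,\sigma^2I_{|V_t|})$.
4. Let $\mu_t'$ be a probability vector on $V_t$ that minimizes $\|\tilde\mu_t-\mu_t'\|_{\rm BL}$.
5. Let $S_t$ consist of $n_s$ independent draws from $\mu_t'$.

Return $S_T$.

**Prior proofs.** The analyses in [6] and [12] split the error of a round into three terms. We keep that decomposition, which is due to [6], and change how the terms are bounded.

| Term | González *et al.* [6] | McMillan *et al.* [12, §3.2] | This paper |
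|---|---|---|---|
| Voting | Gaussian and $\chi^2$ maximal inequalities, then a coupling lemma | Anticoncentration, for general APIs | Two exact moments (Lemma 1) |
| Noise | Dudley's integral and covering numbers of Lipschitz functions [7] | Chaining | Lemma 2 |
| Resampling | Lei's theorem [10] | A second chaining argument | Lemma 2 again |

## 4 Convergence of Private Evolution

**Theorem 2 (Convergence of PE).** *For $\sigma\in(0,1)$, set*
$$p=\max\{d,2\},\quad\gamma=\frac1{8\pi K},\quad\alpha=D\sigma^{1/p},\quad v=2\lceil\log_2(D/\alpha)\rceil+1,\quad n_s=\big\lceil\sigma^{-1}v^{1/p-1}\big\rceil.$$
*Let $\Lambda=\sqrt v$ if $d\ne2$, and $\Lambda=\sqrt v\log(e/\sigma)$ if $d=2$. Run Algorithm 1 on any $S\in\Omega^n$.*

*(i) For every integer $T\ge0$,*
$$\mathbb E[W_1(\mu_S,\mu_{S_T})]\le De^{-3\gamma T}+\frac{127\,\Lambda D\sigma^{1/p}}{\gamma}.\tag{2}$$
*In particular, if $3\gamma T\ge\log(\gamma\sigma^{-1/p})$, the expected error is at most $128\Lambda D\sigma^{1/p}/\gamma=\tilde O(dD\sigma^{1/p})$.*

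*(ii) For $\varepsilon,\delta\in(0,1)$, choose*
$$T=\bigg\lceil\frac1\gamma\log\bigg(\gamma\Big(\frac{n\varepsilon}{4\sqrt{\log(1/\delta)}}\Big)^{1/p}\bigg)\bigg\rceil,\qquad\sigma=\frac{4\sqrt{T\log(1.25/\delta)}}{n\varepsilon}.$$
*Whenever these are valid parameters ($T\ge1$ and $\sigma<1$), the algorithm is $(\varepsilon,\delta)$-DP and, for an absolute constant $C$,*
$$\mathbb E[W_1(\mu_S,\mu_{S_T})]\le C\Lambda\,dD\Bigg(\frac{\sqrt{\log\big(n\varepsilon/\sqrt{\log(1/\delta)}\big)\log(1.25/\delta)}}{n\varepsilon}\Bigg)^{1/p}.$$

This is the main theorem of [6], with $n_s$ rounded to an integer and the logarithmic factor $\Lambda$ made explicit. The statement printed there has two slips: the exponent at $d=1$, and a factor $D$ in the threshold for $T$. Appendix C compares the statements and shows that both need correcting.

*Proof sketch.* Voting shrinks the expected distance to $\mu_S$ by a factor $1-3\gamma$, up to an additive $\alpha$. Noise and resampling each add a random signed measure on $V_t$ whose weights are nonpositively correlated. Suppose such a measure has $k$ atoms, with variances summing to at most $\tau^2$. More than half of the atoms have variance at most $2\tau^2/k$, and two of those lie within distance $O(Dk^{-1/d})$ of each other. Merging them costs $O(D\tau k^{-1/2-1/d})$ in expected BL norm and leaves a measure of the same kind. Summing over $k$ gives an error of $O(\Lambda\alpha)$ per round. The complete proof is in Appendix B.

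## 5 Conclusion

The convergence of PE follows from two elementary facts. The better of two Gaussian steps of the right size makes progress toward a target, and a random signed measure with nonpositively correlated weights always has two atoms that are cheap to merge.

**Limitations and future work.** Our argument simplifies the proof but does not improve the exponent or the factor $d$. Like [6], it uses the BL projection, so it does not cover the thresholding rule used in practice.

## A Related work

*Private evolution.* The multiscale Gaussian API comes from [11], along with the idea that one of its scales makes progress. Lemma 1 streamlines the corresponding lemma of [6], which also expands the squared distance at a well-chosen scale. The BL projection, and the observation that it at most doubles the noise error, come from [9]. McMillan, Talwar and Zhou [12] treat more general APIs and domains of low doubling dimension. They also compare each sensitive point with its nearest synthetic point, as we do in (4).

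*Random measures in Wasserstein distance.* The rate in Lemma 2 is the classical one. It is usually derived by transporting mass through a hierarchy of partitions or nets [4, 13, 16]. He [8, Proposition 3.2] applies this method to Laplace noise, using dyadic cubes and second moments. For a general set of Euclidean diameter $D$, passing to an enclosing cube costs a factor $\sqrt d$. Bobkov and Ledoux [2] give a different second-moment argument, based on Fourier series and smoothing. Our induction, when unrolled, also moves mass along a tree. It requires no hierarchy to be constructed and no truncation or smoothing scale to be tuned.

*Closest-pair arguments.* Finding a close pair by packing, removing it, and repeating is a classical way to bound the length of Euclidean matchings and spanning trees [1, 14]. We borrow that device. What we add is to search only among atoms of small variance and to merge the pair, so that the moment assumptions pass through the induction. We are not aware of an earlier proof in this form.

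## B Proof of main result

The proof uses Lemmas 1 and 2, which are stated and proved in Section B.1. Write $m=vn_s$, so that $|V_t|\le m$, and let
$$H(m)=\sum_{k=1}^mk^{-1/2-1/d}.$$

**Proof of Theorem 2.** Let $\Gamma_t=\mathbb E[W_1(\mu_S,\mu_{S_t})]$. Since $\hat\mu_t$ is a candidate in Step 4, we have $\|\tilde\mu_t-\mu_t'\|_{\rm BL}\le\|\tilde\mu_t-\hat\mu_t\|_{\rm BL}$. The triangle inequality then gives
$$W_1(\mu_S,\mu_{S_t})\le W_1(\mu_S,\hat\mu_t)+2\|\tilde\mu_t-\hat\mu_t\|_{\rm BL}+\|\mu_{S_t}-\mu_t'\|_{\rm BL}.\tag{3}$$

*Voting.* Step 2 transports each $x\in S$ a distance $\operatorname{dist}(x,V_t)$. Any transport from $\mu_S$ to $\mu_{S_{t-1}}$ moves the mass at $x$ a distance of at least $\operatorname{dist}(x,S_{t-1})$. Applying Lemma 1 to each $x$ and its nearest point in $S_{t-1}$, we get
$$\mathbb E[W_1(\mu_S,\hat\mu_t)]\le\frac1n\sum_{x\in S}\mathbb E\operatorname{dist}(x,V_t)\le\frac{1-3\gamma}n\sum_{x\in S}\mathbb E\operatorname{dist}(x,S_{t-1})+\alpha\le(1-3\gamma)\Gamma_{t-1}+\alpha.\tag{4}$$

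*Noise and resampling.* Given $V_t$, the weights of $\tilde\mu_t-\hat\mu_t$ are independent $\mathcal N(0,\sigma^2)$ variables. So Lemma 2 applies with $\tau=\sigma\sqrt m$.

Given $V_t$ and $\mu_t'$, the weights $\xi_i$ of $\mu_{S_t}-\mu_t'$ are centered multinomial frequencies. They satisfy $\mathbb E[\xi_i\xi_j]=-\mu_t'[i]\mu_t'[j]/n_s\le0$ for $i\ne j$, and $\mathbb E[\xi_i^2]\le\mu_t'[i]/n_s$. So Lemma 2 applies with $\tau=n_s^{-1/2}$.

Taking expectations in (3) now yields
$$\Gamma_t\le(1-3\gamma)\Gamma_{t-1}+\alpha+9D\big(2\sigma\sqrt m+n_s^{-1/2}\big)H(m).\tag{5}$$

*Substituting the parameters.* We have $3\le v\le3+\log_2(1/\sigma)\le3/\sigma$. The choice of $n_s$ therefore gives
$$1\le\sigma m\le v^{1/p}+\sigma v\le3\sqrt v,\qquad\text{and so}\qquad2\sigma\sqrt m+n_s^{-1/2}\le7\sqrt{v/m}.$$
Comparing $H(m)$ with an integral, and using $m\le9/\sigma^2$ when $d=2$, we find
$$H(m)\le\begin{cases}3&d=1,\\1+\log m\le6\log(e/\sigma)&d=2,\\6m^{1/2-1/d}&d\ge3.\end{cases}$$
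In every case $\sqrt{v/m}\,H(m)\le6\Lambda m^{-1/p}\le6\Lambda\sigma^{1/p}$. Hence (5) implies
$$\Gamma_t\le(1-3\gamma)\Gamma_{t-1}+379\Lambda\alpha.$$
Iterating from $\Gamma_0\le D$ proves (2). The rest of (i) follows because $1/\gamma\le32\pi d$.

*The private setting.* The algorithm reads $S$ only through the $T$ noisy histograms, and each histogram has $\ell_2$ sensitivity at most $\sqrt2/n$. Fact 1 applies with $\rho=\varepsilon^2/(16\log(1.25/\delta))$. Both $\rho$ and $2\sqrt{\rho\log(1/\delta)}$ are at most $\varepsilon/2$, so the algorithm is $(\varepsilon,\delta)$-DP.

Since $T\ge1$, we have $\sigma\ge4\sqrt{\log(1/\delta)}/(n\varepsilon)$. Thus $3\gamma T\ge\gamma T\ge\log(\gamma\sigma^{-1/p})$, and (i) bounds the error by $128\Lambda D\sigma^{1/p}/\gamma$. Finally, $\gamma<1$ and $1/(p\gamma)\le32\pi$ give $T\le32\pi\log\big(n\varepsilon/\sqrt{\log(1/\delta)}\big)$. Substituting this into the formula for $\sigma$ proves (ii). ∎

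### B.1 Lemmata used in the proof

**Lemma 1 (Progress).** *For all $x,z\in\Omega$,*
$$\mathbb E\operatorname{dist}(x,\mathrm{Vars}(z))\le(1-3\gamma)\|x-z\|_2+\alpha.$$

*Proof.* Let $r=\|x-z\|_2$. If $r\le\alpha$, the claim holds because $z\in\mathrm{Vars}(z)$. Otherwise take $l=\lceil\log_2(r/\alpha)\rceil$, so that $a=\alpha2^{l-1}$ lies in $[r/2,r]$.

Let $G$ be whichever of $N^{1,l},N^{2,l}$ has the larger inner product with $x-z$. Since $\max\{b,c\}=(b+c+|b-c|)/2$,
$$\mathbb E\langle G,x-z\rangle=\tfrac12\,\mathbb E\big|\langle N^{1,l}-N^{2,l},x-z\rangle\big|=\sigma_lr/\sqrt\pi.$$
Negating both vectors preserves their joint law and their norms, but reverses the choice. The chosen and rejected vectors therefore have the same expected squared norm, so $\mathbb E\|G\|_2^2=d\sigma_l^2\le K\sigma_l^2$.

Projection onto $\Omega$ does not increase the distance to $x$. Using $\sigma_l=a/(\sqrt\pi K)$ and $2ar-a^2\ge3r^2/4$, we obtain
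$$\mathbb E\|\Pi(z+G)-x\|_2^2\le r^2-\frac{2\sigma_lr}{\sqrt\pi}+K\sigma_l^2=r^2-\frac{2ar-a^2}{\pi K}\le(1-6\gamma)r^2\le(1-3\gamma)^2r^2.$$
The claim follows by Cauchy–Schwarz. ∎

**Lemma 2 (Merging).** *Fix $m\ge1$ points $x_1,\dots,x_m\in\Omega$, not necessarily distinct. Let $\xi_1,\dots,\xi_m$ be real random variables with*
$$\mathbb E[\xi_i\xi_j]\le0\quad(i\ne j),\qquad\sum_i\mathbb E[\xi_i^2]\le\tau^2.\tag{6}$$
*Then $\xi=\sum_i\xi_i\delta_{x_i}$ satisfies $\mathbb E\|\xi\|_{\rm BL}\le9D\tau H(m)$.*

*Proof.* We use induction on $m$. For $m=1$, (1) gives $\mathbb E\|\xi\|_{\rm BL}\le D\tau$.

Let $m\ge2$, and call an index $i$ *light* if $\mathbb E[\xi_i^2]\le2\tau^2/m$. By Markov's inequality more than $m/2$ indices are light, so at least two are. Choose distinct light indices $i,j$ that minimize $r=\|x_i-x_j\|_2$. This choice depends only on the points and the second moments, so it is not random.

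The open balls of radius $r/2$ around the light points are disjoint, and they lie in the ball of radius $3D/2$ around $x_i$. Comparing volumes gives $(m/2)\,r^d\le(3D)^d$.

Let $\xi'$ be obtained from $\xi$ by moving the weight $\xi_i$ from $x_i$ to $x_j$. Then $\xi-\xi'=\xi_i(\delta_{x_i}-\delta_{x_j})$, so by (1),
$$\mathbb E\|\xi-\xi'\|_{\rm BL}\le r\,\mathbb E|\xi_i|\le3D\Big(\frac2m\Big)^{1/d}\cdot\tau\Big(\frac2m\Big)^{1/2}\le9D\tau\,m^{-1/2-1/d}.$$

The $m-1$ weights of $\xi'$ satisfy (6) with the same $\tau$, because
$$\mathbb E[(\xi_i+\xi_j)\xi_k]\le0\quad(k\ne i,j),\qquad\mathbb E[(\xi_i+\xi_j)^2]\le\mathbb E[\xi_i^2]+\mathbb E[\xi_j^2].$$
By induction, $\mathbb E\|\xi'\|_{\rm BL}\le9D\tau H(m-1)$. Adding the two bounds completes the proof. ∎

**Remark.** Lemma 2 uses Euclidean geometry only to find a close pair. In a metric space of diameter at most $D$ and doubling dimension $s\ge1$, any $q\ge2$ points include two within distance $4Dq^{-1/s}$. To see this, cover the space by $2^{js}$ balls of radius $2^{-j}D$, with $j$ maximal subject to $2^{js}<q$. The lemma therefore holds in such a space with $s$ in place of $d$ and $12$ in place of $9$. Up to logarithmic factors, this also gives the two chaining estimates described in [12, §3.2].

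## C Comparison with the statement in [6]

Apart from the rounding of $n_s$ and the explicit constants, the two statements differ in three places.

**The exponent at $d=1$.** The proof in [6] obtains $\sigma^{1/\max\{d,2\}}$, as ours does, and then writes it as $\sigma^{1/d}$. These agree for $d\ge2$. For $d=1$ the rate $\tilde O(\sigma)$ is false.

To see this, take $\Omega=[0,1]$, $\mu_S=(\delta_0+\delta_1)/2$ and $T\ge1$. Let $B$ be the number of output points in $(1/2,1]$. A mass of at least $|B/n_s-1/2|$ must travel a distance of at least $1/2$, so
$$W_1(\mu_S,\mu_{S_T})\ge\tfrac12\,|B/n_s-1/2|.$$
Given $\mu_T'$, the count $B$ is binomial with some success probability $q$. If $q\notin[1/4,3/4]$, Jensen's inequality gives $\mathbb E|B/n_s-1/2|\ge1/4$. Otherwise each value of $B$ has probability $O(n_s^{-1/2})$, which forces $\mathbb E|B/n_s-1/2|\gtrsim n_s^{-1/2}$ for large $n_s$. Since $n_s\le2/\sigma$, the expected error is at least a constant times $\sqrt\sigma$ as $\sigma\to0$.

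**The number of rounds in (i).** The condition printed in [6] is $\gamma T\ge\log\big(\gamma/(D\sigma^{1/p})\big)$. It implies ours when $D\le1$. It also implies ours for arbitrary $D$ once $\sigma^{1/p}\le\gamma D^{-3/2}$, because then $\gamma/(D\sigma^{1/p})\ge(\gamma\sigma^{-1/p})^{1/3}$. So Theorem 2 gives the claimed rate under the printed condition, on every fixed domain, as $\sigma\to0$. In the remaining range, the first term of (2) is at most $D^2\sigma^{1/p}/\gamma$, which is also what the proof in [6] yields.

The printed condition cannot suffice uniformly in $D$. For $D=\gamma\sigma^{-1/p}$ it permits $T=0$, and the error can then equal $D$ however small $\sigma$ is. Part (ii) is unaffected, and uses exactly the $T$ and $\sigma$ of [6].

**The dependence on $\delta$.** Substituting $\sigma$ produces $\log(1.25/\delta)$ in both proofs. The error bound in [6] abbreviates this to $\log(1/\delta)$. The two are within a factor of $2$ for $\delta\le0.8$, and within a constant factor whenever $\delta$ is bounded away from $1$.
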